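# NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIFORM EQUIVALENCE OF INTEGRATED AND MEAN-INTEGRATED r-th ORDER ERROR OF HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $m_{nr}(G)$ be the integrated $r$-th order error of the histogram built from $n$ observations on a rectangular grid $G$ in $R^d$, and let $M_{nr}(G)$ be its mean. Assume that the density $f$ lies in $L_r$, $1\le r<\infty$. When $r<2$, assume also that the $(r/2)$-th powers of the masses of the unit cubes are summable. We prove that $m_{nr}/M_{nr}\to1$ in probability, uniformly over all origins and all bin widths, if and only if $f$ is not itself a step function on a grid. The convergence is almost sure if and only if, in addition, $f$ cannot be approximated by such step functions at an explicit doubly exponential rate. For $r<2$ the exponent $r/2$ in the tail assumption cannot be raised.

---

Let $X_1,X_2,\ldots$ be independent observations from a distribution $\mu$ on $R^d$ with density $f$, and let $f_n$ be an estimate of $f$ based on the first $n$ of them. For $1\le r<\infty$, its accuracy can be measured by the error actually committed or by the mean of that error:

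$$m_{nr}=\int|f_n(x)-f(x)|^r\,dx,\qquad M_{nr}=E\,m_{nr}.$$

Chen and Zhao [1] gave one set of conditions for both $M_{nr}\to0$ and $m_{nr}\to0$ a.s. when $f_n$ is a histogram. Their converse sets aside one class of densities, the step functions on a grid. We ask when the two errors have the same size, in the sense that

$$m_{nr}/M_{nr}\to1,\tag{1}$$

however the origin and the bin widths are chosen, even after seeing the data.

Property (1) is called relative stability. For $r=1$ and a nonrandom sequence of smoothing parameters, it was studied by Abou-Jaoude for histograms (see [3], Chapter 3) and by Devroye [2] for kernel estimates. The closest uniform results are for $r=2$. Stone [7] treats histograms of a bounded density whose bias is bounded below by a power of the cell volume. Marron and Härdle [6] treat a large class of estimates, histograms included, with the effective number of cells between $n^\delta$ and $n^{1-\delta}$. Both give sufficient conditions, and in both the supremum runs over polynomially many smoothing parameters.

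Here we obtain necessary and sufficient conditions, for every $r\ge1$ and with the supremum over all grids. The density may be unbounded and may have unbounded support, subject to a tail condition when $r<2$. For convergence in probability, the obstruction is exactly the class set aside in [1]. Almost sure convergence requires strictly more.

A *grid* is a pair $G=(a,h)$ with $h_i>0$ and, without loss of generality, $0\le a_i<h_i$, $i=1,\ldots,d$. Its cells are

$$A_\ell=A_\ell(G)=\prod_{i=1}^d[a_i+\ell_ih_i,\ a_i+(\ell_i+1)h_i),\qquad \ell\in Z^d,$$

and their volume is $v=h_1\cdots h_d$. The histogram $f_{nG}$ equals $N_\ell/(nv)$ on $A_\ell$, where $N_\ell$ is the number of $X_1,\ldots,X_n$ in $A_\ell$. Write $m_{nr}(G)$ and $M_{nr}(G)$ for its errors and, reading $0/0$ as $1$, put

$$\Delta_n=\sup_G\left|\frac{m_{nr}(G)}{M_{nr}(G)}-1\right|.$$

We take the probability space to be complete, so that such suprema are measurable. Let $f_G=Ef_{nG}$, and define

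$$b(G)=\|f_G-f\|_r,\qquad \kappa(G)=v^{\min(1,2/r)}\|f_G\|_s,\qquad s=\begin{cases}r/(2-r),&r<2,\\ \infty,&r\ge2.\end{cases}$$

Thus $\kappa$ is the cell volume when $r=1$, and the largest cell probability when $r=2$.

**Theorem 1.** *Let $1\le r<\infty$, and suppose that*

$$\int f^r(x)\,dx<\infty,\tag{2}$$

$$\sum_{z\in Z^d}\mu\big(z+[0,1)^d\big)^{r/2}<\infty.\tag{3}$$

*(Condition (3) is automatic when $r\ge2$.) Consider the assertions*

$$\Delta_n\to0\quad\text{in probability},\tag{4}$$

$$\Delta_n\to0\quad\text{a.s.},\tag{5}$$

*and the conditions*

$$b(G)>0\quad\text{for every grid }G,\tag{6}$$

$$\kappa(G)\log\log\frac1{b(G)}\to0\quad\text{as }b(G)\to0.\tag{7}$$

*Then (4) holds if and only if (6) holds, and (5) holds if and only if (6) and (7) hold. If (4) or (5) fails, then (1) fails in the same mode along some nonrandom sequence of grids.*

Condition (6) says that $f$ is not a step function on a grid. Condition (7) excludes sequences of grids with $b\to0$ and $b\le\exp(-e^{c/\kappa})$ for some fixed $c>0$.

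**Theorem 2.** *Let $1\le r<2$. In every dimension there is a bounded density that satisfies (6), has $\sum_z\mu(z+[0,1)^d)^q<\infty$ for all $q>r/2$, and does not satisfy (4).*

**Corollary.** *(i) If (2) and (3) hold, and $f$ is continuously differentiable and nonconstant on some open ball, then (5) holds.*

*(ii) Let $d=1$ and $0<\alpha<1$. Let $f$ take two different positive values on $[0,\alpha)$ and $[\alpha,1)$, and vanish elsewhere. Then (4) holds if and only if $\alpha$ is irrational. For irrational $\alpha$ with continued fraction denominators $q_k$, (5) holds if and only if*

$$\log\log q_{k+1}=o\big(q_k^{\min(1,2/r)}\big).$$

As in [2], stability will come from concentration. As in Einmahl and Mason [4], we apply Talagrand's inequality on dyadic ranges of widths. The new difficulty is the bias. A shift of the grid by a power of $1/n$ can change the bias by more than the whole stochastic error, and a net of grids that fine costs a factor $\log n$, which neither (6) nor (7) can absorb. Lemma 3 supplies a discretization whose size, for given dyadic ranges of the widths, does not depend on $n$.

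**Proof of Theorem 1.** Write $\|\cdot\|$ for the $L_r$ norm, $|y|_q$ for the $\ell_q$ norm of a sequence, $|F|$ for Lebesgue measure, and $r'$ for the exponent conjugate to $r$. Let $D_R=[-R,R]^d$. The positive constants $C,c$ depend only on $f,r,d$, and further dependence is shown by subscripts. Let $\mu_n$ be the empirical measure, and put

$$\xi_n=n(\mu_n-\mu),\quad Z_n=m_{nr}^{1/r},\quad S_n=M_{nr}^{1/r},\quad p_\ell=\mu(A_\ell),\quad w=v^{1/r-1}.$$

For a signed measure $\nu$ let $T_G\nu=v^{-1}\sum_\ell\nu(A_\ell)1_{A_\ell}$, and identify a function $g$ with $g\,dx$. Then

$$\|T_G\nu\|=w\,|(\nu(A_\ell))_\ell|_r,\qquad \|T_Gg\|_q\le\|g\|_q\quad(1\le q\le\infty).\tag{8}$$

For a summable nonnegative sequence $y$, Hölder's inequality and its case of equality give

$$\max\Big\{\sum g_\ell^2y_\ell:\ |g|_{r'}\le1\Big\}=|y|_s.\tag{9}$$

Since $s\ge r$ and $\sum p_\ell=1$, it follows that

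$$|p|_r^2\le|p|_s\le|p|_r,\qquad \kappa=vw^2|p|_s\le v^{1/r}\|f\|.\tag{10}$$

Say that $G$ has *type* $j\in Z^d$ if $2^{j_i}\le h_i<2^{j_i+1}$ for all $i$. Let $G_j$ be the grid with origin $0$ and widths $2^{j_i}$, and let $v_j$ be its cell volume. If $G$ has type $j$, each cell of either of $G,G_j$ meets at most $3^d$ cells of the other. Hence their values of $v$, $w$ and $\kappa$ agree up to constant factors.

We divide the argument into five parts.

### (A). Preliminary estimates

**Lemma 1.** *Let $\{Q\}$ be a countable Borel partition and $N=(n\mu_n(Q))_Q$. Let*

$$Y=\sup\sum_{i\le n}(\phi(X_i)-c_\phi),$$

*the supremum being over countably many pairs $(\phi,c_\phi)$ with $|(\sup_Q|\phi|)_Q|_{r'}\le1$ and $|c_\phi|\le\gamma$. Put $V=E|N|_s+n\gamma^2$. Then for $t\ge1$,*

$$P\big(|Y-EY|>C\{\sqrt{tV}+(1+\gamma)t\}\big)\le Ce^{-t},$$

*and $(E|Y-EY|^r)^{1/r}\le C(\sqrt V+1+\gamma)$. These constants do not depend on $\mu$.*

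*Proof.* Talagrand's inequality ([8], Theorem 1.4) states the following. If $Y=\sup_g\sum g(X_i)$ over a countable class with $|g|\le U_0$, and $V_0=E\sup_g\sum g^2(X_i)$, then

$$P(|Y-EY|\ge x)\le K\exp\Big\{-\frac{x}{KU_0}\log\Big(1+\frac{xU_0}{V_0}\Big)\Big\}$$

with $K$ universal. Here we may take $U_0=1+\gamma$, and $V_0\le2V$ by (9). This gives the first assertion, and integration gives the second. ∎

For Borel sets $F,F'$ and $g\in L_r$, the lemma applies to

$$Y=(n/w)\,\|1_{F'}T_G(1_F\mu_n)-g\|,\qquad\text{with }\gamma=\|g\|/w.$$

Indeed, take $\phi=w^{-1}1_FT_G(1_{F'}\chi)$ and $c_\phi=w^{-1}\int\chi g$, where $\chi$ runs through a countable norming subset of the unit ball of $L_{r'}$.

Put $\nu^*(F)=\sup_A|\nu(A\cap F)|$, where $A$ runs through the half-open boxes with sides parallel to the axes. Boxes with rational vertices suffice. Let $\psi(y)=y$ for $y\le1$ and $\psi(y)=y^{r/2}$ for $y\ge1$. The moment inequality for Vapnik–Chervonenkis classes ([9], Theorems 2.6.7 and 2.14.1), with envelope $1_F$, gives

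$$E\,\xi_k^*(F)^r\le C\,E(k\mu_k(F))^{r/2}\le C\psi(k\mu(F)).\tag{11}$$

In particular, a binomial variable with mean $y$ has $r$-th absolute central moment at most $C\psi(y)$.

*Lower bounds for the mean error.* Choose $R$ with $\|1_{D_R}f\|\ge\|f\|/2$. Since $\|1_{D_R}f_G\|\le(2R/h_i)^{1/r}\|f\|$, there is a power of two $H\ge1$ such that $b(G)\ge\|f\|/4$ whenever $\max h_i>H$. We fix this $H$.

Assume (6) up to formula (14). Then

$$v(G)\to0\quad\text{as }b(G)\to0.\tag{12}$$

Otherwise some sequence with $b(G^k)\to0$ would have all widths in a compact subset of $(0,\infty)$. A subsequence would converge to a grid $G$, with $f_{G^k}\to f_G$ a.e., and Fatou's lemma would give $b(G)=0$.

Choose $R_0\ge2$ with $|\{2/R_0\le f\le R_0/2\}|>0$, and put $\Lambda_G=\{1/R_0\le f_G\le R_0\}$. By (12) and Chebyshev's inequality, there is $\beta_0\in(0,\|f\|/4)$ such that $b(G)\le\beta_0$ implies

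$$\max h_i\le H,\qquad v\le1/(2R_0),\qquad|\Lambda_G|\ge c.$$

Call $G$ *fine* if $b(G)\le\beta_0$. Put

$$W_n(G)=\sqrt{nv}\,(f_{nG}-f_G),\qquad\tau_n(G)=(E\|W_n(G)\|^r)^{1/r},\qquad\omega=1+(nv)^{1/r-1}.$$

By (8), $\|f_{nG}-f_G\|=\|T_G(f_{nG}-f)\|\le Z_n(G)$.

Suppose that $G$ is fine and $nv\ge1$. A cell in $\Lambda_G$ has $p_\ell\le1/2$ and $np_\ell\ge nv/R_0\ge1/R_0$. Comparing second and fourth moments gives $E|N_\ell-np_\ell|\ge c\sqrt{nv}$. Therefore

$$c\le\tau_n(G)\le\sqrt{nv}\,S_n(G)\qquad(G\text{ fine},\ nv\ge1).\tag{13}$$

If $G$ is fine and $nv\le2$, a cell in $\Lambda_G$ is empty with probability at least $4^{-2R_0}$, so $S_n\ge c$. For every grid, $S_n\ge b$ by Jensen's inequality, and $S_n\ge(nv)^{1/r-1}-\|f\|$ because $|N|_r\ge n^{1/r}$. Hence, for each $\beta>0$,

$$S_n(G)\ge c_\beta\,\omega\qquad\text{if }b(G)>\beta\text{ or }nv\le2.\tag{14}$$

*A bound for all grids of one type.* Call a type $j$ *regular* (for the sample size $n$) if all $2^{j_i}\le H$ and $2^{-d}/n\le v_j\le1$. There are $O(\log^dn)$ regular types, and fine grids with $nv\ge1$ have regular type. Put $\rho=\rho(G)=w\sqrt{v/n}$. For grids of regular type,

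$$\rho\le Cn^{-1/(2r)},\qquad \kappa=n\rho^2|p|_s.$$

Define the seminorm $[\nu]_j=\rho(G_j)\,|(\nu^*(Q))_Q|_r$, where $Q$ runs through the cells of $G_j$. For every $G$ of type $j$,

$$\sqrt{v/n}\,\|T_G\nu\|\le C[\nu]_j.\tag{15}$$

Let $\sigma_j(t)=\sqrt{t\kappa(G_j)}+n^{-1/(5r)}$ and

$$\Gamma(F)=\int_F(f+f^{r/2})\quad(r\ge2),\qquad\Gamma(F)=\sum_z\mu\big(F\cap(z+[0,1)^d)\big)^{r/2}\quad(r<2).$$

By (2) and (3), $\Gamma(R^d)<\infty$, and $\Gamma(F)\to0$ as $\mu(F)\to0$.

**Lemma 2.** *Let $j$ be regular, $F$ a Borel set, $0<\theta\le2$ and $1\le t\le\log^2n$. For $G$ of type $j$ and $k\le\theta n$,*

$$\rho^r\sum_\ell\psi(\theta n\mu(A_\ell\cap F))\le C\theta^{1/2}\Gamma(F),\tag{16}$$

$$E[1_F\xi_k]_j^r\le C\theta^{1/2}\Gamma(F).\tag{17}$$

*If $Y$ is as in Lemma 1, formed from the cells of $G$ and at most $2n$ observations, with $\gamma\le2|p|_r$, then*

$$P\big(\rho|Y-EY|>C\sigma_j(t)\big)\le Ce^{-t},\qquad\rho\,(E|Y-EY|^r)^{1/r}\le C\sigma_j(1).\tag{18}$$

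*Finally,*

$$P\Big(\max_{k\le\theta n}[1_F\xi_k]_j>C\{\theta^{1/(2r)}\Gamma(F)^{1/r}+\sigma_j(t)\}\Big)\le Ce^{-t}.\tag{19}$$

*Proof.* Since $\psi$ is increasing and $\psi(2y)\le C\psi(y)$, it is enough to prove (16) for $G=G_j$. Note that $\rho^r=v(nv)^{-r/2}$. If $r\ge2$, then $\psi(y)\le y+y^{r/2}$, and Jensen's inequality bounds the left side by

$$\theta(nv)^{1-r/2}\mu(F)+\theta^{r/2}\int_Ff^{r/2}.$$

If $r<2$, then $\psi(y)\le y^{r/2}$. Group the cells into dyadic cubes $I$ of side $H$. Concavity gives the bound $\theta^{r/2}H^{d(1-r/2)}\sum_I\mu(I\cap F)^{r/2}$, and the last sum is at most $\Gamma(F)$. This proves (16), and (17) follows from (11).

For $k\le2n$ observations, $E|N|_s\le k|p|_s+E|N-kp|_r$. So (10), (15) and (17) give $\rho^2V\le C(\kappa+\rho)$, and Lemma 1 yields (18).

The variable $[1_F\xi_k]_j/\rho(G_j)$ has the form required in (18). Take $\phi=\sum_Qg_Q1_{A_Q\cap Q\cap F}$, with $g$ finitely supported and rational, $|g|_{r'}\le1$, rational boxes $A_Q$, and $c_\phi=E\phi(X_1)$. Thus (19) holds for each fixed $k$. To insert the maximum, use Etemadi's inequality [5],

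$$P(\max_k\|s_k\|>3x)\le3\max_kP(\|s_k\|>x),$$

which holds for partial sums $s_k$ of independent terms in any measurable seminorm. ∎

*Classes of nearby grids.* Fix a type $j$, $R\ge1$ and $0<\eta<1/4$. Let $K_i=\lceil R2^{-j_i}\rceil+1$ and $\mathcal L=\{\ell:|\ell_i|\le K_i\text{ for all }i\}$. The cells indexed by $\mathcal L$ cover $D_R$. Cut the range of each pair $(a_i,h_i)$ into squares of side $\eta2^{j_i}/(K_i+2)$. This splits the grids of type $j$ into at most $C\prod(K_i/\eta)^2$ *classes*. Within a class, each cut point $a_i+kh_i$ with $|k|\le K_i+1$ varies by at most $\eta2^{j_i}$, and $v$ varies by a factor at most $1+C\eta$.

For a given class and $\ell\in\mathcal L$, let $U_\ell$ be the largest half-open box contained in $A_\ell(G)$ for every $G$ of the class. Call $U=\bigcup_{\ell\in\mathcal L}U_\ell$ the *core* of the class. The $i$-th side of $U_\ell$ is shorter than $h_i$ by at most $2\eta2^{j_i}$, so

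$$|A_\ell\setminus U_\ell|\le C\eta v,\qquad|D_R\setminus U|\le C\eta R^{d-1}(R+\max h_i).\tag{20}$$

Consequently, for $G,G'$ in the class and any finite signed measure $\nu$,

$$\|T_G(1_U\nu)-1_UT_{G'}(1_U\nu)\|\le C\eta^{1/r}\|T_{G'}(1_U\nu)\|.\tag{21}$$

**Lemma 3.** *Suppose that all $2^{j_i}\le H$ and $v_j\le1$, and let $\beta>0$. The grids of type $j$ with $b(G)\le\beta$ can be split into at most $C_{R,\eta}v_j^{-9d}$ parts, each contained in a class, so that*

$$\|1_U(f_G-f_{G'})\|\le C\eta\beta$$

*for $G,G'$ in the same part. The bound on the number of parts does not depend on $\beta$.*

*Proof.* Work within one class. Fix a member $G^0=(a^0,h^0)$ with $b(G^0)\le\beta$, and put $g=f-f_{G^0}$. Then $\|g\|\le\beta$ and

$$f_G=T_Gf_{G^0}+T_Gg.$$

We treat the two terms separately.

The difference $(a_i+kh_i)-(a_i^0+kh_i^0)$ is affine in $k$. So there are at most $CK_i$ possibilities for the set of $|k|\le K_i+1$ on which it is positive. Fix this set for each $i$. The length of the intersection of the $i$-th side of $A_\ell(G)$, $\ell\in\mathcal L$, with the $i$-th side of any cell of $G^0$, divided by $h_i$, is then a fixed linear combination of $1$, $a_i/h_i$ and $1/h_i$. Hence the functions $1_UT_Gf_{G^0}$ lie in a linear space of dimension at most $3^d$. They form a set of diameter at most $4\beta$, because

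$$\|T_Gf_{G^0}-f\|\le\|T_Gg\|+b(G)\le2\beta.$$

Such a set can be split into $(C/\eta)^{3^d}$ pieces of diameter at most $\eta\beta$.

For the second term, note that all cells indexed by $\mathcal L$ lie in $D=D_{2R+8H}$, and that $\int_D|g|\le C_R\beta$. Put $\delta=\eta\beta v_j/\max K_i$. On each axis choose $L\le C_R\beta/\delta$ points that cut it into intervals of mass at most $\delta$ for the corresponding marginal of $1_D|g|\,dx$. Consider the lines $a_i+kh_i=y$, where $|k|\le K_i+1$ and $y$ is a chosen point. They divide the $(a_i,h_i)$-plane into at most $C(K_iL)^2$ faces of all dimensions.

Suppose that $G$ and $G'$ lie in the same face for every $i$. Then each slab between corresponding cut points has mass at most $\delta$. A point belongs to at most two of the sets $A_\ell(G)\triangle A_\ell(G')$, $\ell\in\mathcal L$, and to none unless it lies in such a slab. Therefore

$$\|1_U(T_Gg-T_{G'}g)\|\le w\sum_{\ell\in\mathcal L}\int_{A_\ell(G)\triangle A_\ell(G')}|g|+C\eta\|g\|\le Cw\delta\max K_i+C\eta\beta\le C\eta\beta.$$

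Take the common refinement of these subdivisions. Since $2^{j_i}\ge v_jH^{1-d}$, we have $K_i\le C_R/v_j$ and $L\le C_{R,\eta}/v_j^2$. Counting also the classes, the number of parts is at most $C_{R,\eta}v_j^{-2d-d-6d}$. ∎

### (B). Grids with large error

Using only (2), we prove that

$$\sup_G|Z_n(G)-S_n(G)|/\omega\to0\quad\text{a.s.}\tag{22}$$

A binomial variable with mean $y$ has $r$-th moment at most $C(y+y^r)$. So for any Borel set $F$,

$$E\|T_G(1_F\mu_n)\|\le C\omega\{\mu(F)^{1/r}+\|1_Ff\|\}.\tag{23}$$

In particular $(w/n)E|N|_r\le C\omega$. Also $w/n\le\omega n^{-1/r}$. Thus if $Y=\|T_G(1_F\mu_n)-g\|$ with $\|g\|\le\|f\|$, Lemma 1 gives

$$P\big(|Y-EY|>Ct\omega n^{-1/(2r)}\big)\le Ce^{-t},\qquad t\ge1.\tag{24}$$

It also gives $|S_n-EZ_n|\le C\omega n^{-1/(2r)}$. By (24) and the Borel–Cantelli lemma, $Y=EY+o(\omega)$ a.s., uniformly over any nonrandom collections of polynomially many such variables.

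We first show that for a fixed $F$, almost surely,

$$\limsup_n\sup_G\|T_G(1_F\mu_n)\|/\omega\le C\{\mu(F)^{1/r}+\|1_Ff\|\}.\tag{25}$$

Since $1_F\mu_n$ is a positive measure, it is enough to consider the grids $G_j$. Let $Y(j)=|(n\mu_n(Q\cap F))_Q|_r$, with $Q$ running through the cells of $G_j$. This is nondecreasing in each $j_i$.

Let $\pi_i(k)$ be the probability that the $i$-th coordinates of $X_1$ and $X_2$ lie in the same dyadic interval of length $2^k$. This is nondecreasing in $k$. The values of $\lfloor n^3\pi_i(j_i)\rfloor$, $i\le d$, split $Z^d$ into at most $(n^3+1)^d$ products of intervals. For such a product $J$, let $j^+$ be its coordinatewise supremum, where $j_i^+=\infty$ stands for the partition of the $i$-th axis into two half-lines at $0$.

For $j\in J$, the partitions indexed by $j$ and $j^+$ group the sample in the same way, except with probability at most $d/n$. Hence

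$$Y(j)\le Y(j^+),\qquad EY(j^+)\le EY(j)+d,$$

and the same is true with $R^d$ in place of $F$. Apply Lemma 1 to each $Y(j^+)$, with $\gamma=0$ and $t=(3d+2)\log n$. Almost surely, for all large $n$ and all $j$,

$$\|T_{G_j}(1_F\mu_n)\|\le E\|T_{G_j}(1_F\mu_n)\|+C\omega n^{-1/(2r)}\log n.$$

With (23), this proves (25).

Now let $F=\{x\in D_R:f(x)\le R\}$, $g=1_Ff$ and $g_n=T_G(1_F\mu_n)$. We claim that there are nonrandom numbers $c_n(G)$ such that

$$\|g_n-g\|=c_n(G)+o(\omega)\quad\text{uniformly in }G,\text{ a.s.}\tag{26}$$

For any Borel set $O$, the norm $\|g_n-g\|$ differs from $(\|g_n\|^r+\|g\|^r)^{1/r}$ by at most $2(\|1_Og_n\|+\|1_{O^c}g\|)$. There are three cases.

First suppose that some $h_i<n^{-4}$. Except with probability $C_Rn^{-2}$, any two observations in $F$ differ by more than $n^{-4}$ in every coordinate. Then $\|g_n\|^r=(nv)^{1-r}\mu_n(F)$ for all these grids. Take $O=\{g_n=0\}$, so that $|O^c\cap D_R|\le C_Rn^{-3}$. We obtain (26) with

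$$c_n(G)=\{(nv)^{1-r}\mu(F)+\|g\|^r\}^{1/r}.$$

Next suppose that all $h_i\ge n^{-4}$ and some $h_i>n^{4d}$. Then $v\ge n^4$ and $g_n\le n^{-4}$. If $r=1$, then $\|g_n\|=\mu_n(F)$. If $r>1$, then $\|g_n\|\le w\to0$ and $(nv)^{1-r}\to0$. Taking $O=D_R$ gives (26) with the same $c_n(G)$.

Finally suppose that all $h_i\in[n^{-4},n^{4d}]$. Form the classes of (A) with $\eta=n^{-4d-1}$. There are polynomially many, and $|F\setminus U|\le C_R/n$ by (20). Let $G'$ be a fixed representative of the class of $G$, and let $j$ be its type. By (21),

$$\|T_G(1_F\mu_n)-T_{G'}(1_F\mu_n)\|\le C\eta^{1/r}\|T_{G'}\mu_n\|+C\|T_{G_j}(1_{F\setminus U}\mu_n)\|.$$

By (23) and (24), the right side is $o(\omega)$ uniformly, a.s. Another use of (24) gives (26) with $c_n(G)=E\|T_{G'}(1_F\mu_n)-g\|$.

Given $\epsilon>0$, take $R$ large and apply (25) to $F^c$. Together with (26), this shows that almost surely, for all large $n$,

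$$|Z_n(G)-c_n(G)|\le\epsilon\omega\quad\text{for all }G.$$

For large $n$ this event has probability greater than $1/2$. By (24), so does the event $|Z_n(G)-S_n(G)|\le\epsilon\omega$, for every single $G$. Hence $|c_n(G)-S_n(G)|\le2\epsilon\omega$ for all $G$, and (22) follows.

### (C). Grids with small error

Assume (6), and let $0<\epsilon<1$ and $1\le t\le\log n$. Call $G$ *admissible* if

$$G\text{ is fine},\qquad nv\ge1,\qquad\kappa(G)\{t+\log(1/v)\}\le\epsilon^2.$$

We prove that there is $\eta=\eta(\epsilon)\in(0,1/4)$ such that, for $n\ge n_0(\epsilon)$, with probability at least $1-C_\epsilon e^{-t}$,

$$|Z_k(G)/S_k(G)-1|\le C\epsilon\quad\text{for all admissible }G\text{ and }n\le k\le(1+\eta)n.\tag{27}$$

By (20), we can choose $R$, and then $\eta\le\epsilon^{2r}$, so that $\Gamma(U^c)\le\epsilon^r$ for every class of regular type. Consider only the types that contain an admissible grid, and put

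$$t_j=t+(9d+1)\log(1/v_j).$$

For large $n$ we have $t_j\le\log^2n$ and $\sigma_j(t_j)\le C\epsilon$.

Let $B(G)=\sqrt{nv}\,(f_G-f)$, so that $\sqrt{nv}\,Z_n(G)=\|W_n(G)+B(G)\|$. Use Lemma 3, with $\beta=1/(\epsilon\sqrt{nv_j})$, to split the admissible grids of type $j$ with $\|B(G)\|\le1/\epsilon$ into parts. In each part fix a representative $G'$, with cell volume $v'$. For $G$ in that part,

$$\|1_U(B(G)-B(G'))\|\le C\eta/\epsilon\le C\epsilon.$$

Define

$$W'=\sqrt{v'/n}\;1_UT_{G'}(1_U\xi_n),\qquad Y'=\|W'+1_UB(G')\|.$$

We can write $Y'=\sqrt{nv'}\,\|1_UT_{G'}(1_U\mu_n)-g\|$ with $\|g\|\le\|f_{G'}\|+b(G')\le2\|f_{G'}\|$. So (18) applies to $Y'/\rho(G')$.

By (15) and (21),

$$\|W_n(G)-W'\|\le C[1_{U^c}\xi_n]_j+C\epsilon[\xi_n]_j.$$

Since $W'$ vanishes off $U$,

$$\|W'+1_UB(G')+1_{U^c}B(G)\|=\{Y'^r+\|1_{U^c}B(G)\|^r\}^{1/r}.$$

Thus the bias outside the core needs no discretization. With the nonrandom number $z(G)=\{(EY')^r+\|1_{U^c}B(G)\|^r\}^{1/r}$, we get

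$$|\sqrt{nv}\,Z_n(G)-z(G)|\le|Y'-EY'|+C[1_{U^c}\xi_n]_j+C\epsilon(1+[\xi_n]_j).\tag{28}$$

For $n\le k\le(1+\eta)n$ and every $G$ of type $j$, (15) also gives

$$\sqrt{nv}\,|Z_k(G)-Z_n(G)|\le C[\xi_k-\xi_n]_j+C\eta[\xi_n]_j.\tag{29}$$

Take $L_r(P)$ norms in (28) and (29), and use (17) and (18). For the respective grids we find

$$|\sqrt{nv}\,S_n(G)-z(G)|\le C\epsilon,\qquad\sqrt{nv}\,|S_k(G)-S_n(G)|\le C\epsilon.\tag{30}$$

By (18) and (19), the inequalities

$$[\xi_n]_j\le C,\qquad\max_{n\le k\le(1+\eta)n}[\xi_k-\xi_n]_j\le C\epsilon,\qquad[1_{U^c}\xi_n]_j\le C\epsilon,\qquad|Y'-EY'|\le C\epsilon$$

hold for all types and parts under consideration, except with probability at most

$$C_\epsilon\sum_jv_j^{-9d}e^{-t_j}=C_\epsilon e^{-t}\sum_jv_j\le C_\epsilon(2H)^de^{-t}.$$

Suppose that they hold, and let $G$ be admissible. If $\|B(G)\|\le1/\epsilon$, then (28), (30) and (13) give $|Z_n-S_n|\le C\epsilon S_n$. If $\|B(G)\|>1/\epsilon$, the same conclusion follows from

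$$\sqrt{nv}\,|Z_n-S_n|\le\|W_n\|+\tau_n\le C\le C\epsilon\|B(G)\|\le C\epsilon\sqrt{nv}\,S_n.$$

Now (29), (30) and (13) allow us to pass from $n$ to $k$. This proves (27).

### (D). Sufficiency of (6) for (4), and of (6), (7) for (5)

It is enough to prove that $\sup_G|Z_n/S_n-1|\to0$ in the required mode. For each fixed $\beta>0$, (14) and (22) give almost sure uniform convergence over the grids with $b(G)>\beta$ or $nv\le2$.

Assume (6), and fix $\epsilon$ and $t$. By (10) and (12), if $\beta$ is small enough, every grid with $b(G)\le\beta$ and $nv\ge1$ is admissible. So (27) gives

$$\limsup_nP\big(\sup_G|Z_n/S_n-1|>C\epsilon\big)\le C_\epsilon e^{-t}.$$

Letting $t\to\infty$ proves (4).

Assume (7) as well. Choose $\beta\le\beta_0$ so small that $b(G)\le\beta$ implies

$$\kappa\log(1/v)\le\epsilon^2/2,\qquad\kappa\log\log(1/b)\le\epsilon^2/8.$$

Let $n$ run through the numbers $\lfloor(1+\eta/2)^i\rfloor$, and take $t=2\log\log n$. The intervals $[n,(1+\eta)n]$ cover all large integers $k$, and the numbers $e^{-t}$ are summable. Hence, almost surely, (27) holds for all large $n$ in this sequence.

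It remains to treat the grids with $b\le\beta$ and $kv>2$ that are not admissible. They satisfy $nv\ge1$ and $\kappa\log\log n>\epsilon^2/4$. By (10) and the choice of $\beta$,

$$v\ge c_\epsilon(\log\log n)^{-r},\qquad b\ge\exp(-\sqrt{\log n}).$$

So $\sqrt{nv}\,b\ge n^{1/3}$ for large $n$. On the other hand, apply (19) to all regular types, with $\theta=2$, $F=R^d$ and $t=\log^2n$. Almost surely, for large $n$,

$$\sqrt{nv}\,\|f_{kG}-f_G\|\le C\log n$$

for all these grids and $n\le k\le2n$. By (17), the $L_r(P)$ norm of the left side is bounded. Therefore $Z_k/b$ and $S_k/b$ both tend to $1$, uniformly over these grids. We conclude that $\limsup_k\sup_G|Z_k/S_k-1|\le C\epsilon$ a.s., which proves (5).

### (E). Necessity of (6) and (7)

Suppose that $b(G)=0$ for some $G$. After subdividing its cells, we may assume that all $h_i\le1$ and that $0<p_\ell<1$ for some $\ell$. By (15) and (17), $0<M_{nr}(G)\le C_Gn^{-r/2}$. But

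$$m_{nr}(G)\ge v^{1-r}n^{-r}|N_\ell-np_\ell|^r.$$

The central limit theorem gives $\liminf_nP(m_{nr}(G)\ge2M_{nr}(G))>0$. So (1) fails in probability for this fixed grid.

Now suppose that (6) holds and (7) fails. There are $c_*>0$ and a sequence of fine grids along which

$$b\to0,\qquad\kappa\log\log(1/b)\ge2c_*^2.$$

We follow the classical pattern of the lower half of the law of the iterated logarithm, with a change of measure and then independent blocks. All limits below are taken along this sequence of grids, uniformly for $b^{-1/2}\le n\le b^{-1}$. By (10) and (12),

$$nv\to\infty,\qquad\kappa\to0,\qquad\rho/\kappa\to0,\qquad|p|_\infty\to0,\qquad\sqrt{nv}\,b\to0.$$

By (13), (15) and (17), there is a constant $C_0$ such that $c\le\tau_k\le C_0$ whenever $kv\ge1$. We first show that, for some $\zeta>0$, eventually

$$P(\|W_n\|\ge\tau_n+\zeta)\ge\tfrac14(\log(1/b))^{-1/2}.\tag{31}$$

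Choose $(g_\ell)$ attaining the maximum in (9) for $y=p$, with $|g_\ell|=1$ if $r=1$. Choosing the signs one at a time, we can arrange that

$$\Big|\sum g_\ell p_\ell\Big|\le\sup_\ell|g_\ell|p_\ell\le(|p|_\infty|p|_s)^{1/2}.$$

Let $g=\sum g_\ell1_{A_\ell}$. Eventually $|p|_s/2\le\operatorname{Var}g(X_1)\le|p|_s$. Put

$$\lambda=c_*\rho/\kappa,\qquad\phi=\lambda(g-Eg(X_1)),\qquad u=\sqrt{nv}\,\phi f_G.$$

Then $|\phi|\le2\lambda\to0$, and

$$nE\phi^2(X_1)\le c_*^2/\kappa\le\tfrac12\log\log(1/b).\tag{32}$$

Also $\|u\|=n\rho\,|(\phi_\ell p_\ell)|_r$, where $\phi_\ell$ is the value of $\phi$ on $A_\ell$. Pairing with $(g_\ell)$ gives $\|u\|\ge c_*/2$. Duality, the Cauchy–Schwarz inequality and (9) give $\|u\|\le c_*$.

For some fixed $\zeta>0$, eventually

$$\max_\pm\,(E\|W_n\pm u\|^r)^{1/r}\ge\tau_n+3\zeta.\tag{33}$$

When $r>1$, this follows from the uniform convexity of $L_r(P\otimes dx)$, since $\tau_n$ and $\|u\|$ are bounded away from $0$ and $\infty$. When $r=1$, use the identity

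$$\tfrac12(E\|W_n+u\|+E\|W_n-u\|)-\tau_n=\int E(|u(x)|-|W_n(x)|)^+\,dx.$$

For $x\in\Lambda_G$ we eventually have $|u(x)|=c_*|g(x)-Eg(X_1)|f_G(x)\ge c_*/(2R_0)$. There $W_n(x)$ is a centered and scaled binomial variable with variance in $[1/(2R_0),R_0]$. Since $nv\to\infty$, it is asymptotically normal, uniformly in $x$. So the integrand is bounded below on $\Lambda_G$, and (33) follows.

Let $P_\pm$ be the law of a sample of size $n$ from the density $(1\pm\phi)f$, and keep the definition of $W_n$ unchanged. Under $P_\pm$, the count $N_\ell$ is binomial with parameters $n$ and $p_\ell(1\pm\phi_\ell)$. It can be coupled with the count under $P$ so that their difference is, up to sign, binomial with parameters $n$ and $p_\ell|\phi_\ell|$. This can be done separately for each cell, because $E_\pm\|W_n\|^r$ depends only on the marginal laws of the counts. By Minkowski's inequality and (16),

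$$\big|(E_\pm\|W_n\|^r)^{1/r}-(E\|W_n\pm u\|^r)^{1/r}\big|\le C\Big(\rho^r\sum_\ell\psi(2\lambda np_\ell)\Big)^{1/r}\to0.$$

In particular $E_\pm\|W_n\|$ is bounded, so $\rho^2E_\pm|N|_s\le\kappa+\rho E_\pm\|W_n\|\to0$. Lemma 1, applied under $P_\pm$ with $\gamma=|p|_r$, shows that $\|W_n\|-E_\pm\|W_n\|\to0$ in $L_r(P_\pm)$. For the sign that attains the maximum in (33), the event $\Omega'$ in (31) therefore eventually has $P_\pm(\Omega')\ge1/2$. The Cauchy–Schwarz inequality gives

$$\tfrac14\le P_\pm(\Omega')^2\le P(\Omega')\,(1+E\phi^2(X_1))^n.$$

Together with (32), this proves (31).

Fix an integer $L\ge2$ so large that $(1-1/L)^{1/2}\zeta-3C_0L^{-1/2}\ge\zeta/2$. Let $n_i=L^i$ and $n_i'=n_i-n_{i-1}$, and consider the indices $i$ with $2b^{-1/2}\le n_i\le b^{-1}$. Their number is at least $c_L\log(1/b)$. We have

$$W_{n_i}=(1-1/L)^{1/2}\,\widetilde W_i+L^{-1/2}W_{n_{i-1}},$$

where $\widetilde W_i$ depends only on the observations numbered $n_{i-1}+1,\ldots,n_i$ and has the law of $W_{n_i'}$.

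The events $\{\|\widetilde W_i\|\ge\tau_{n_i'}+\zeta\}$ are independent. By (31), at least one occurs with probability tending to $1$. The event that $i$ is the last index for which one occurs is independent of $W_{n_{i-1}}$, and $P(\|W_{n_{i-1}}\|\le2C_0)\ge1/2$. Moreover,

$$\tau_{n_i}\le(1-1/L)^{1/2}\tau_{n_i'}+C_0L^{-1/2}.$$

Thus, eventually, with probability at least $1/3$ some $n\in[b^{-1/2},b^{-1}]$ satisfies $\|W_n\|\ge\tau_n+\zeta/2$. Since $\sqrt{nv}\,b\to0$, this $n$ also satisfies $Z_n/S_n\ge1+\zeta/(3C_0)$.

Pass to a subsequence of the grids for which the intervals $[b^{-1/2},b^{-1}]$ are disjoint. Use each grid for the sample sizes in its own interval, and any fixed grid for the other sample sizes. For this nonrandom sequence,

$$P\big(\limsup_nZ_n/S_n\ge1+\zeta/(3C_0)\big)\ge1/3.$$

So (1) does not hold almost surely, and Theorem 1 is proved. ∎

**Proof of Theorem 2.** It is enough to treat $d=1$. For larger $d$, multiply the density by the indicator of $[0,1)^{d-1}$ and use $a_i=0$, $h_i=1$ for $i\ge2$. The idea is that successive digits of the bin width can position the grid separately at many distant places.

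Put $J_0=1$ and $J_k=\lceil n_k^{r/2}\log n_k\rceil$. Since $r<2$, we can choose integers $n_k\ge2^k$ increasing so fast that

$$\sum_{k\ge1}\frac{J_k}{n_k}\le\frac12,\qquad2^k\sum_{i<k}J_i=o(\log n_k),\qquad n_k^r\sum_{i>k}\frac{J_i}{n_i}\le1.$$

For $k\ge1$, block $k$ consists of the intervals $[x_k^j,\ x_k^j+2^{-k})$, $1\le j\le J_k$, each carrying mass $1/n_k$ uniformly. Here $x_k^j$ is the $j$-th power of $x_k$, a multiple of $3$ that lies beyond the earlier blocks and will be chosen below. Block $0$ is $[0,1)$, and carries the remaining mass uniformly.

Then $f\le1$, and $\sum_kJ_kn_k^{-q}<\infty$ for all $q>r/2$. Condition (6) holds because the support has arbitrarily short components.

Fix $k$, and write $n=n_k$, $J=J_k$. For $\vartheta\in\{1/3,2/3\}^J$, consider the grid $G_\vartheta$ with

$$a=0,\qquad1/h=2^k+\sum_{j=1}^J\vartheta_jx_k^{-j}.$$

No cell meets two components of the support, and

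$$x_k^j/h\equiv\vartheta_j+O(1/x_k)\pmod1.$$

Split the normalized error $n^rh^{r-1}m_{nr}(G_\vartheta)$ into the contributions $I^-_\vartheta$, $I_\vartheta$, $I^+_\vartheta$ of the cells meeting the earlier blocks, block $k$, and the later blocks respectively. The later blocks have total mass at most $n^{-r}$, so $EI^+_\vartheta\le C$ wherever they are placed. The constants in this proof depend only on $r$.

Generate each observation by choosing an interval and a relative position in it. Let $x_k\to\infty$, with $x_1,\ldots,x_{k-1}$ fixed. Then $I^-_\vartheta$ and $I_\vartheta$ converge boundedly and almost surely.

On the earlier blocks, the limiting grid is the dyadic grid of width $2^{-k}$, which has no bias there. So the limit of $I^-_\vartheta$ has mean at most $n^{r/2}2^k\sum_{i<k}J_i=o(J)$.

The limit of $I_\vartheta$ is $\sum_jL_j(1-\vartheta_j)$, where

$$L_j(y)=y|N'-1|^r+(1-y)N'^r+(1-y)|N''-1|^r+yN''^r.$$

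Here $N'$ and $N''$ count the observations in the initial fraction $y$ of the $j$-th interval and in the rest of it. By reflection, $EL_j(1/3)=EL_j(2/3)$. Call this number $e_k$, and note that $e_k\le C$.

With probability at least $1/(3e)$, the $j$-th interval contains exactly one observation, and that observation lies in its first third. In that case $L_j(1/3)=4/3$ and $L_j(2/3)=2/3$. Therefore

$$E\max\{L_j(1/3),L_j(2/3)\}=e_k+\tfrac12E|L_j(1/3)-L_j(2/3)|\ge e_k+1/25.$$

Choose the $x_k$ successively, so large that the $L_1(P)$ distances of all the variables $I^-_\vartheta$, $I_\vartheta$ from their limits add up to at most $1$. Put $Y_k=J^{-1}\max_\vartheta I_\vartheta$. As $k\to\infty$,

$$EY_k\ge e_k+1/25-o(1),\qquad\max_\vartheta J^{-1}n^rh^{r-1}M_{nr}(G_\vartheta)\le e_k+o(1).$$

The second inequality gives $Y_k\le(1+\Delta_{n_k})(e_k+o(1))$. Also $Y_k\le CJ^{-1}\sum_j(1+\widetilde N_j^r)$, where the count $\widetilde N_j$ of the $j$-th interval is binomial with mean $1$. So $Y_k$ is bounded in $L_2(P)$. If (4) held, we would have $E(Y_k-e_k)^+\to0$, contrary to the first inequality. ∎

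**Proof of the Corollary.** (i) On some cube, some partial derivative $\partial_if$ has constant sign and is bounded away from zero. Along lines parallel to the $i$-th axis, $f_G$ is constant on intervals of length $h_i$. Integrating along these lines gives $b(G)\ge c\min(h_i,1)$, so (6) holds. For fine grids it follows that $b(G)\ge cv$. Now (10) and (12) give (7).

(ii) Conditions (2) and (3) hold, and (6) holds exactly when $\alpha$ is irrational. Assume this. Then $b\to0$ if and only if $h\to0$, and in that case $\kappa\asymp h^\gamma$, where $\gamma=\min(1,2/r)$.

For small $h$ the three jumps of $f$ lie in different cells. A jump at distances $y$ and $h-y$ from the ends of its cell contributes to $b^r$ a fixed positive multiple of

$$y(1-y/h)^r+(h-y)(y/h)^r\asymp\min(y,h-y).$$

Thus $b^r$ is of the same order as the sum of the distances from $0$, $\alpha$ and $1$ to $a+hZ$.

Let $\delta_q$ be the distance from $\alpha$ to $q^{-1}Z$. If the cut points nearest to $0$ and $1$ are $q$ steps apart, then $q\asymp1/h$ and $\delta_q\le Cb^r$. Conversely, the grid $(0,1/q)$ has $b^r\asymp\delta_q$. Hence (7) is equivalent to $\log\log(1/\delta_q)=o(q^\gamma)$. The assertion follows from the standard inequalities

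$$\delta_{q_k}\le1/q_{k+1},\qquad\delta_q\ge1/(2q_{k+1}^2)\quad(q_k\le q<q_{k+1}).\qquad∎$$

**Remark 1.** Under (2), (3) and (6), we have $m_{nr}(\hat G_n)/M_{nr}(\hat G_n)\to1$ in probability for every data-dependent grid $\hat G_n$. Here $M_{nr}(\hat G_n)$ is the function $M_{nr}(\cdot)$ evaluated at $\hat G_n$. Likewise $\inf_Gm_{nr}(G)/\inf_GM_{nr}(G)\to1$. So a choice of grid made with knowledge of both $f$ and the sample gains nothing, to first order, over the best nonrandom grid. If (7) also holds, both limits are almost sure.

**Remark 2.** For $d\ge2$, condition (6) forces only the volume of the cells to vanish with the bias, as in (12). For example, if $g$ is a normal density, then $g(x)1_{[0,1)}(y)$ satisfies (6) and is estimated consistently with $h_2=1$. The necessity of $\max_ih_i\to0$, proved in [1] for $d=1$, therefore needs a larger exceptional class in higher dimensions. In Theorem 1 the original class is the exact one in every dimension.

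**Remark 3.** Theorem 2 shows that (3) cannot be dropped when $r<2$. We have not characterized (4) or (5) among the densities that violate (3).
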